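# Should Every Submission Get the Same Number of Reviews?

Claude

*Autonomous unpublished manuscript*

**Abstract.** When rejected papers can be resubmitted, a conference maintains its standards by rejecting borderline papers many times. We ask how few reviews this requires in the model of Zhang, Yu, Schoenebeck, and Kempe, with authors who know their papers' quality and additive log-concave review noise. If all submissions receive the same number of reviews and the quality density does not increase above the desired threshold, then one review per submission minimizes the review burden, at every level of author patience. Nevertheless, a *random* number of reviews can do much better. Let $\rho$ be the expected number of submissions of a borderline paper, which diverges as authors become patient. For unimodal priors, every fixed number of reviews costs $\Omega(\rho)$ reviews per paper under logistic noise and $\Omega(\rho/\sqrt{\log\rho})$ under Gaussian noise. For every such noise with finite Fisher information, the best lottery over positive numbers of reviews costs $\Theta(\sqrt\rho)$, and we characterize the leading constant. Asymptotically, optimal lotteries give almost all submissions one review, yet use exactly two reviews per submission on average. As long as every submission is reviewed, sequential reviewing, institutional memory, and communication with authors together save at most a further constant factor.

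## 1 Introduction

A conference that assigns more reviewers to each submission pays more per round, but may accept good papers in fewer rounds. Since rejected papers come back, it is not obvious which effect prevails.

Zhang, Yu, Schoenebeck, and Kempe (2023), henceforth ZYSK, give a model in which this can be examined. A conference commits to a policy, and impatient authors choose between submitting and an outside option. In equilibrium, the papers above a *de facto threshold* $\theta$ are resubmitted until they are accepted, and the others stay away. To keep the others away, the conference must accept a paper of quality $\theta$ with probability only $1/\rho$ per round. The *attractiveness factor* $\rho$ grows with the authors' patience. Much of the review burden therefore comes from papers just above $\theta$.

In their analysis, all submissions receive the same number of reviews. We call this number the *panel size*. Nothing in the authors' incentives requires it to be constant, so we ask whether it should be. The question has three parts.

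- Which fixed panel size sustains a given threshold with the fewest reviews?
- Can a lottery over panel sizes beat every fixed size?
- How much more can be saved by reviewing adaptively and remembering past reviews?

### 1.1 Summary of Results

All results concern noiseless authors, a positive, bounded, continuous prior density, and additive log-concave noise. We hold $\theta$ fixed, which fixes the conference's quality, and minimize the review burden.

*Fixed Panels.* If the prior density is non-increasing above $\theta$, one review is strictly better than every larger panel, for every noise distribution and discount factor (Theorem 1). Among unimodal priors, this condition is also necessary for such a universal conclusion. When prior and noise are both Gaussian, it suffices that $\theta$ is at most two prior standard deviations below the prior mean.

*Random Panels.* Suppose the noise has finite Fisher information $I$, and let $p$ be the prior density. As authors become patient, the least burden of a lottery over positive panel sizes is
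$$(2\kappa+o(1))\,p(\theta)\sqrt{\rho/I},$$
where $\kappa$ is a universal constant defined by a variational problem (Theorem 2). For unimodal priors, this beats every fixed size by an unbounded factor. In every asymptotically optimal lottery, the probability of a single review tends to 1 and the mean panel size tends to 2.

*Institutional Memory.* With finite Fisher information, every policy that reviews each submission has burden $\Omega(\sqrt\rho)$, however it uses memory, sequential reviewing, or messages from authors (Theorem 3). The order $\sqrt\rho$ is also attained with exactly one review per round, if past reviews follow the paper (Proposition 2).

### 1.2 Related Work

The closest work is ZYSK. They prove that threshold policies are optimal among monotone policies with one review, and that this can fail with two. They compare panel sizes by simulation, and suggest that even one review can be optimal. Their simulations of review-following policies, in a binary model with noisy authors, show modest savings. Theorem 1 proves their suggestion for noiseless authors under an explicit condition. Proposition 2 shows that, with continuous qualities and noiseless authors, the savings from memory can be unbounded.

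Other work reduces the load by different means. Zhang, Schoenebeck, and Su (2023) review an author's papers in an order she reports. Tang et al. (2026) study a voluntary lottery that rejects papers before review. Arbuzov et al. (2026) propose a staged funnel, and Bergstrom and Gross (2026) analyze the feedback between load and self-screening. McClellan (2022) designs history-dependent approval rules for an agent who may quit. We are not aware of an earlier determination of the least burden needed to sustain a de facto threshold.

Several of our tools are borrowed. Lemma 1 is known in differential privacy: for symmetric noise, it is contained in Theorem 4.3 of Awan and Dong (2022). Randomized sample sizes in testing go back at least to Cohen (1958). Our geometric ladder of panels adapts ideas from universal restart schedules (Luby et al. 1993) and multiscale tests (Dümbgen and Spokoiny 2001). Section 5 uses change-of-measure and window arguments familiar from quickest detection (Lai 1998).

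## 2 Model

We use the continuous model of ZYSK with noiseless authors and unlimited resubmissions, and enlarge the set of policies.

### 2.1 Qualities and Reviews

A paper's quality $Q$ has a positive, bounded, continuous density $p$ with finite mean. Its author knows $Q$. We fix a threshold $\theta$ whose conference value
$$V=1+\mathbb E[Q\mid Q>\theta]$$
exceeds 1. A paper of quality $\theta+x$ has *offset* $x$. We write $\pi(x)=p(\theta+x)$ and $A=\Pr[Q>\theta]$.

After subtracting $\theta$, each review equals $x$ plus independent noise with density $f$ and upper tail $\bar F$. We assume that $f$ is positive on $\mathbb R$ and log-concave. For additive noise, log-concavity is the weak monotone likelihood ratio (MLR) property. The score $\psi=-f'/f$ is then non-decreasing, and the Fisher information is $I=\int\psi^2f$. It is finite for Gaussian and logistic noise.

A *test* is a possibly randomized rule for accepting or rejecting based on $m$ reviews. If it accepts offset $x$ with probability $P(x)$, its *level* is $P(0)$. When $I<\infty$, every test satisfies
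$$\left|\sqrt{P(x)}-\sqrt{P(x')}\right|\le \tfrac12|x-x'|\sqrt{mI}.\tag{1}$$
Indeed, $\|(\sqrt f)'\|_2^2=I/4$, so the root densities of one review at the two offsets are within $|x-x'|\sqrt I/2$ in $L^2$. The square of this distance is subadditive over independent reviews, and the triangle inequality gives (1).

### 2.2 Acceptance Policies and Author Decisions

**Definition 1.** A *panel lottery* draws, independently for each submission, a panel size $M\ge1$ with finite mean. It obtains $M$ reviews and applies a test that may depend on $M$. A *fixed panel* is a lottery with constant $M$.

Lotteries are memoryless. Let $P(x)$ be a lottery's overall acceptance probability, which is continuous in $x$.

An author with discount factor $\eta\in(0,1)$ obtains $V\eta^{t-1}$ from acceptance in round $t$. She obtains $\eta^t$ from taking the outside option after $t\ge0$ rejections. Submitting until acceptance thus yields $VP/(1-\eta+\eta P)$. As ZYSK show, she is willing to submit exactly when
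$$P(x)\ge1/\rho,\qquad\text{where}\quad \rho=\frac{V-\eta}{1-\eta}.$$

**Definition 2.** A lottery *implements* $\theta$ if $P(x)\le1/\rho$ for $x<0$ and $P(x)\ge1/\rho$ for $x>0$.

By continuity, implementation forces $P(0)=1/\rho$. The lotteries we construct have strictly increasing $P$, so $\theta$ is their de facto threshold in the sense of ZYSK.

### 2.3 Review Burden

Under a lottery implementing $\theta$, the expected numbers of submissions and of reviews per paper are
$$S=\int_0^\infty\frac{\pi(x)}{P(x)}\,dx,\qquad R=\mathbb E[M]\cdot S.$$
We call $R$ the *review burden*. In asymptotic statements, $p$, $f$, and $\theta$ are fixed and $\eta\to1$, so that $\rho\to\infty$. The policy may depend on $\rho$.

## 3 Fixed Panels: When One Review Is Best

Let $z=\bar F^{-1}(1/\rho)$. The *single-review policy* obtains one review and accepts if it exceeds $z$. It implements $\theta$ with burden
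$$R_1=A+\int_0^\infty\pi(x)g(x)\,dx,\qquad g(x)=\frac1{\bar F(z-x)}-1\ge0.$$
The following lemma says that $m$ reviews are never worth more than one review whose noise is $m$ times smaller.

**Lemma 1.** *A test on $m$ reviews with level $1/\rho$ satisfies $P(x)\le\bar F(z-mx)$ for all $x\ge0$.*

*Proof.* Let $\beta_x(\alpha)=\bar F(\bar F^{-1}(\alpha)-x)$ for $\alpha\in[0,1]$. By MLR and the Neyman–Pearson lemma, this is the largest acceptance probability at $x$ of a one-review test with level $\alpha$. It is increasing in $\alpha$, and concave because tests can be mixed. Moreover, $\beta_x\circ\beta_y=\beta_{x+y}$.

Let $a_j$ be the acceptance probability when the first $j$ reviews have offset $x$ and the others have offset 0. Conditioning on all reviews except the $j$th and applying Jensen's inequality gives $a_j\le\beta_x(a_{j-1})$. Hence $a_m\le\beta_{mx}(a_0)$. ∎

Define $\Gamma=\sup_{0\le x\le y}\pi(y)/\pi(x)\ge1$. For unimodal priors, $\Gamma\le\max p/p(\theta)<\infty$.

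**Theorem 1.** *Every fixed panel of size $m$ implementing $\theta$ has $R\ge mA+(R_1-A)/\Gamma$. Furthermore:*

1. *If $p$ is non-increasing on $[\theta,\infty)$, then $R\ge R_1+(m-1)A$.*
2. *The same inequality holds if the noise is Gaussian, the prior is Gaussian with mean $\mu_p$ and standard deviation $\sigma_p$, and $\theta\ge\mu_p-2\sigma_p$.*
3. *If $p$ is unimodal but not non-increasing on $[\theta,\infty)$, then for some logistic noise and all large $\rho$, a panel of size 2 implements $\theta$ with $R<R_1$.*

*Proof.* By Lemma 1 and the substitution $y=mx$,
$$R\ge mA+m\int_0^\infty\pi(x)g(mx)\,dx=mA+\int_0^\infty\pi(y/m)g(y)\,dy.$$
Since $\pi(y/m)\ge\pi(y)/\Gamma$, the general bound follows. Part 1 is the case $\Gamma=1$. Parts 2 and 3 are proved in Section EC.1.1. ∎

Intuitively, $m$ reviews narrow the band of borderline papers by a factor of at most $m$, while making each round $m$ times as expensive. However, even the best fixed panel is costly when authors are patient.

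**Proposition 1.** *We have $R_1=\Omega(\rho)$ for logistic noise, $R_1=\Omega(\rho/\sqrt{\log\rho})$ for Gaussian noise, and $R_1/\sqrt\rho\to\infty$ whenever $I<\infty$. If $\Gamma<\infty$, the same bounds hold for the least burden over all fixed panels.*

*Proof.* Let $h=f(z)/\bar F(z)=\rho f(z)$. The tail of a log-concave density is log-concave, so $\bar F(z-x)\le e^{hx}/\rho$. Thus
$$R_1\ge\rho\int_0^\infty\pi(x)e^{-hx}dx=\Omega\big(\rho/(1+h)\big).$$
For logistic noise, $h=O(1)$, and for Gaussian noise, $h=O(\sqrt{\log\rho})$. If $I<\infty$, applying Cauchy–Schwarz to $f(z)=\int_z^\infty\psi f$ gives $h^2\le\rho\int_z^\infty\psi^2f=o(\rho)$. Finally, Theorem 1 gives $R\ge R_1/\Gamma$ for every fixed panel. ∎

## 4 Random Panels: A Square-Root Law

Theorem 1 might suggest that large panels are useless. To see informally why they are not, consider a panel of order $\rho$ reviewers. It distinguishes offsets of order $1/\sqrt\rho$ from 0. Convening it with probability of order $1/\rho$ adds only a constant to the cost of a round. Yet this suffices to change the fate of a borderline paper, whose acceptance probability is itself only $1/\rho$.

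### 4.1 The Optimal Burden

Let $\bar\Phi$ be the standard normal tail, and let
$$B(\alpha,u)=\bar\Phi(\bar\Phi^{-1}(\alpha)-u)$$
be the power of the best level-$\alpha$ test against a Gaussian shift $u\ge0$.

**Definition 3.** A *design* is a finite or countable family of triples $(w_i,t_i,\alpha_i)$ with $w_i\ge0$, $t_i>0$, $\alpha_i\in[0,1]$, and $\sum_iw_i\alpha_i\le1$. Its *cost* is $\sum_iw_it_i$, and its *acceptance curve* is
$$G(y)=1+\sum_iw_i\big(B(\alpha_i,y\sqrt{t_i})-\alpha_i\big),\qquad y\ge0.$$
Let $\kappa$ be the infimum of $\int_0^\infty dy/G(y)$ over designs of cost at most 1.

A triple represents a panel of size $t_i\rho$ that is convened with probability $w_i/\rho$ and tests at level $\alpha_i$. The constant $\kappa$ depends on no parameter of the model. Lemma 3 in the appendix shows that $2\le\kappa<\infty$.

**Theorem 2.** *Suppose that $I<\infty$. The infimum of the review burden over panel lotteries implementing $\theta$ is*
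$$R^*=(2\kappa+o(1))\,p(\theta)\sqrt{\rho/I}.$$
*It is asymptotically attained by lotteries whose tests are non-decreasing in every review. Every family of implementing lotteries with $R=(1+o(1))R^*$ satisfies*
$$\Pr[M=1]\to1\qquad\text{and}\qquad\mathbb E[M]\to2.$$

We defer the proof to Section EC.1.2, and explain here where the number 2 comes from. If the mean panel size is $\mu$, one review per submission is obligatory and $\mu-1$ are left for large panels. The band of borderline papers then has width proportional to $1/\sqrt{\mu-1}$. The burden is proportional to $\mu/\sqrt{\mu-1}$, which is smallest at $\mu=2$.

Authors benefit as well. Their welfare is $W=\int_0^\infty\pi\,VP/(1-\eta+\eta P)$, which would equal $VA$ if all papers above $\theta$ were accepted at once.

**Corollary 1.** *If $I<\infty$, asymptotically optimal lotteries have $VA-W=O(\rho^{-1/2})$. For large $\rho$, they give the same conference quality as the single-review policy, with strictly lower burden and strictly higher author welfare.*

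*Proof.* For $P\ge1/\rho$, we have $P\le1-\eta+\eta P\le VP$. Hence
$$(1-\eta)(S-A)\le VA-W\le V(1-\eta)(S-A),$$
where $1-\eta=\Theta(1/\rho)$. The lotteries have $S\le R=O(\sqrt\rho)$. The single-review policy has $S=R_1$, and $R_1/\sqrt\rho\to\infty$ by Proposition 1. ∎

### 4.2 A Ladder of Panels

Clearly good papers should not have to wait for the largest panel. We therefore add smaller panels that are convened more often.

For each integer $k\ge1$ with $4^k\le\rho$, *rung $k$* is the following test on $m_k=\lceil\rho/4^k\rceil$ reviews. It accepts if the fraction of reviews above the noise median $\zeta$ exceeds $\frac12+\sqrt{k/m_k}$. For $x\ge0$, put
$$v(x)=\tfrac12\sqrt\rho\,\big(\bar F(\zeta-x)-\tfrac12\big)\ \ge\ c_0\sqrt\rho\,\min\{x,1\},\tag{2}$$
where $c_0=\frac12\min_{[\zeta-1,\zeta]}f>0$.

**Lemma 2.** *Let $\varepsilon\in(0,1]$, and give rung $k$ the weight $\omega_k=\varepsilon3^{k-1}/\rho$.*

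1. *We have $\sum_k\omega_k\le\varepsilon$ and $\sum_k\omega_km_k\le2\varepsilon$. The weighted sum of the rungs' levels is at most $\varepsilon/\rho$.*
2. *If $v(x)\ge5/2$, then some rung with $\omega_k\ge\varepsilon v(x)^{7/6}/(9\rho)$ accepts offset $x$ with probability at least $1/2$.*

*Proof.* By Hoeffding's inequality, rung $k$ has level at most $e^{-2k}\le4^{-k}$. Part 1 follows from $4^k\le\rho$, $m_k\le2\rho/4^k$, and $\sum_{k\ge1}3^{k-1}4^{-k}=1$.

For part 2, write $v=v(x)$ and take $k=\lfloor\log_{5/2}v\rfloor$. This is a rung because $4^k\le v^2\le\rho$. Since $\sqrt k\le(5/4)^k$,
$$\sqrt{k/m_k}\le(5/2)^k/\sqrt\rho\le v/\sqrt\rho.$$
The expected fraction of reviews above $\zeta$ is $\frac12+2v/\sqrt\rho$. By Hoeffding's inequality, the rung rejects with probability at most $e^{-2k}<1/2$. Finally, $(5/2)^{7/6}<3$ gives $3^{k+1}\ge v^{7/6}$. ∎

## 5 Institutional Memory and Adaptive Reviewing

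Under a *general policy*, the conference may exchange messages with the author, request reviews one at a time, and randomize. Each step may depend on the paper's entire history. Such a policy *implements* $\theta$ if, given the conference value $V$, two conditions hold:

- Not submitting is optimal for every $x<0$.
- Every $x>0$ follows an optimal strategy that never quits and is accepted almost surely.

Let $T$ be the round of acceptance and $N$ the total number of reviews. The burden is $R=\int_0^\infty\pi(x)\mathbb E_x[N]\,dx$.

Define $\Lambda$ by $V\eta^{\Lambda-1}=1$. This is the longest wait an author would tolerate for certain acceptance, and $\Lambda/\rho\to\ln V/(V-1)$.

**Theorem 3.** *Suppose that $I<\infty$. Under every general policy implementing $\theta$, for every $x>0$,*
$$\mathbb E_x[\max\{N,T\}]\ge\frac{\Lambda}{2\big(1+x\sqrt{I\Lambda}/2\big)^2}.$$
*In particular, if a paper receives at least one review in every round, then*
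$$R\ge(1-o(1))\sqrt{\frac{\ln V}{V-1}}\;p(\theta)\sqrt{\rho/I}.$$

*Proof.* Fix $x>0$, the strategy of its author, and an integer $1\le n\le\Lambda$. Under this strategy, let $a(x')$ be the probability of acceptance with $\max\{N,T\}\le n$ when the reviews have offset $x'$. This event depends only on the first $n$ reviews and independent randomization, so it is a test on $n$ reviews.

An author with $x'<0$ could follow the strategy for $n$ rounds and then quit. Since this is not profitable,
$$a(x')V\eta^{n-1}+(1-a(x'))\eta^n\le1.$$
By convexity of $t\mapsto\eta^{-t}$,
$$a(x')\le\frac{\eta^{-n}-1}{\eta^{-\Lambda}-1}\le\frac n\Lambda.$$
Applying (1) and letting $x'\uparrow0$ gives $a(x)\le n/K$, where $K=\Lambda/(1+x\sqrt{I\Lambda}/2)^2\le\Lambda$. Therefore
$$\mathbb E_x[\max\{N,T\}]\ge\sum_{n\ge0}(1-n/K)_+\ge K/2.$$
If every round has a review, then $N\ge T$. Substituting $u=x\sqrt{I\Lambda}/2$,
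$$R\ge\sqrt{\Lambda/I}\int_0^\infty\frac{\pi(2u/\sqrt{I\Lambda})}{(1+u)^2}\,du.$$
The integral tends to $p(\theta)$ by dominated convergence. ∎

Thus, among policies that review in every round, memory and adaptivity improve on lotteries by a factor of at most $2\kappa\sqrt{(V-1)/\ln V}+o(1)$. Conversely, memory can take the place of large panels.

**Proposition 2.** *There is a policy that obtains exactly one review per round, consults the paper's past reviews, and implements $\theta$ with $R=O(\sqrt\rho)$.*

The policy runs the ladder on reviews that are already on file. The proof, in Section EC.1.3, also checks that an author with an unlucky record is willing to continue.

## 6 Discussion and Conclusion

### 6.1 Implications

*Uniform Panels.* For unimodal priors and finite Fisher information, requiring equal panels raises the burden by an unbounded factor as authors become patient. A lottery avoids this cost while still treating all submissions alike in advance.

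*Memory.* In the same setting, memory saves an unbounded factor over fixed panels, but only a constant factor over lotteries. Both devices occasionally put many reviews of one paper in front of the conference at once.

### 6.2 Limitations and Future Directions

*Moderate Patience.* Theorem 2 is asymptotic, and its largest panels have size of order $\rho$. We make no claim that lotteries help at small $\rho$, and we have not determined $\kappa$ numerically. The lower bounds in Theorem 1, by contrast, hold for every $\rho$.

*Unreviewed Rounds.* As ZYSK observe, a conference can save reviews by making authors wait without reviewing their papers. Theorem 3 does not bound the burden of such policies. It shows that reviews and waiting rounds together still number $\Omega(\sqrt\rho)$ per paper.

*Noisy Authors and Correlated Reviews.* Authors who learn from reviews face different incentives. Errors shared by all reviewers of a paper would limit the value of large panels. Our results cover neither case.

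## EC.1 Additional Proofs

### EC.1.1 Proof of Theorem 1, Parts 2 and 3

*Part 2.* For Gaussian noise, the Neyman–Pearson lemma gives $P(x)\le\bar F(z-\sqrt m\,x)$. Hence
$$R\ge mA+\int_0^\infty\sqrt m\,\pi(y/\sqrt m)\,g(y)\,dy.$$
It suffices that $\pi(x)/x$ is non-increasing, since then $\sqrt m\,\pi(y/\sqrt m)\ge\pi(y)$. For a Gaussian prior, this means that $x(\mu_p-\theta-x)\le\sigma_p^2$ for all $x>0$. This holds when $\mu_p-\theta\le2\sigma_p$.

*Part 3.* Let $\bar F(t)=1/(1+e^{t/b})$. The single-review policy has
$$1/P(x)=1+(\rho-1)e^{-x/b}.$$
Now obtain two reviews, and accept if both exceed $\bar F^{-1}(\rho^{-1/2})$. This implements $\theta$, with
$$1/P(x)=\big(1+(\sqrt\rho-1)e^{-x/b}\big)^2.$$
Writing $R_2$ for its burden, dominated convergence gives
$$\frac{R_1-R_2}{\rho}\to\int_0^\infty\big(\pi(y)-\pi(y/2)\big)e^{-y/b}\,dy.\tag{3}$$

By assumption and continuity, there are $0<d'<d$ such that $\pi$ is non-decreasing on $[0,d]$ and $\pi(d')>\pi(0)$. The difference $\pi(y)-\pi(y/2)$ is non-negative on $[0,d]$. It does not vanish on all of $[0,d']$, since otherwise $\pi(d')=\pi(d'/2^j)\to\pi(0)$.

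Thus $[0,d]$ contributes at least $Ce^{-d'/b}$ to (3), with $C>0$ independent of $b$. The remainder is at least $-be^{-d/b}\sup\pi$. The limit in (3) is therefore positive for small $b$. ∎

### EC.1.2 Proof of Theorem 2

We use the following standard facts about location families with an absolutely continuous density and finite Fisher information (Lehmann and Romano 2005, Chapters 12 and 13).

**(F1)** As $x\to0$, $\big(\sqrt{f(s-x)/f(s)}-1\big)/x\to\psi(s)/2$ in $L^2(f)$.

**(F2)** Suppose that $m\to\infty$ and $x\sqrt{mI}\to u\in[0,\infty)$. At offset $x$, the statistic $Z=\sum_{j\le m}\psi(s_j)/\sqrt{mI}$ converges in distribution to $\mathcal N(u,1)$. Any tests on $m$ reviews whose levels tend to $\alpha\in[0,1]$ have $\limsup P(x)\le B(\alpha,u)$.

Since $B$ is continuous, a subsequence argument makes the last bound uniform. For each $U<\infty$, as $m\to\infty$,
$$P(x)\le B\big(P(0),x\sqrt{mI}\big)+o(1)\tag{4}$$
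uniformly over tests and over $0\le x\sqrt{mI}\le U$.

We first record the properties of the limiting problem. Multiplying all $t_i$ by $c$ replaces $G(y)$ by $G(\sqrt c\,y)$. The infimum of $\int_0^\infty1/G$ over designs of cost at most $c$ is therefore $\kappa/\sqrt c$. Let $J_Y(c)$ be the infimum of $\int_0^Y1/G$ over the same designs.

**Lemma 3.** *We have $2\le\kappa<\infty$. For every $c>0$, $J_Y(c)\to\kappa/\sqrt c$ as $Y\to\infty$.*

*Proof.* Write
$$G(y)=\Big(1-\sum_iw_i\alpha_i\Big)+\sum_iw_iB(\alpha_i,y\sqrt{t_i}).$$
Inequality (1) for standard Gaussian noise gives $\sqrt{B(\alpha,u)}\le\sqrt\alpha+u/2$. By Minkowski's inequality, a design of cost at most 1 has $\sqrt{G(y)}\le1+y/2$. Hence $\kappa\ge2$.

The triples $(3^{k-1},4^{-k},\bar\Phi(2\sqrt k))$ for $k\ge1$ form a design of cost 1, since $\bar\Phi(2\sqrt k)\le4^{-k}$. For $y\ge5$ and $k=\lfloor\log_{5/2}(y/2)\rfloor$, we have $y2^{-k}\ge2\sqrt k$. As in Lemma 2, it follows that
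$$G(y)\ge3^{k-1}/2\ge(y/2)^{7/6}/18.$$
Thus $\kappa<\infty$.

Rescale this design to cost $c$, and call its curve $G_0$. For any design of cost at most $c$ with curve $G$, and any $\varepsilon\in(0,1)$, the curve $(1-\varepsilon)G+\varepsilon G_0$ also belongs to a design of cost at most $c$. Therefore
$$\frac\kappa{\sqrt c}\le\frac{J_Y(c)}{1-\varepsilon}+\frac1\varepsilon\int_Y^\infty\frac{dy}{G_0(y)}.$$
Let $Y\to\infty$ and then $\varepsilon\to0$. The reverse inequality $J_Y(c)\le\kappa/\sqrt c$ is immediate. ∎

Small panels can be convened very often, so the additive error in (4) is too coarse for them. The next lemma provides a finer bound.

**Lemma 4.** *For every $\varepsilon>0$ there is a $\delta>0$ such that, whenever $mx^2\le\delta$, every test on $m\ge1$ reviews satisfies*
$$P(x)\le(1+\varepsilon)P(0)+\varepsilon mx^2.$$

*Proof.* All expectations are at offset 0. For one review $s$, let $\ell=f(s-x)/f(s)$ and $u=\sqrt\ell-1$. By (F1), $\mathbb Eu^2=O(x^2)$, and $u^2/x^2$ is uniformly integrable along every sequence $x\to0$. Since $u\to0$ in probability,
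$$r:=\mathbb E\big[u^2\min\{u^2,1\}\big]=o(x^2).$$

Let $d=\mathbb E(\ell-2)_+$. On the event $\ell>2$, we have $u>0.4$ and $\ell=O(u^2)$, so $d=O(r)$. The variable $\tilde\ell=\min\{\ell,2\}+d$ has mean 1 and lies in $[0,3]$. It satisfies $\mathbb E|\ell-\tilde\ell|\le2d$ and $|\tilde\ell-1|\le3\min\{|u|,1\}+d$. Consequently,
$$\mathbb E(\tilde\ell-1)^4=O(r),\qquad\mathbb E\tilde\ell^{\,j}=1+O(x^2)\quad(j=0,\dots,4).$$

Let $L$ and $\tilde L$ be the products of $\ell$ and $\tilde\ell$ over the $m$ reviews. Replacing one factor at a time gives $\mathbb E|L-\tilde L|\le2md$. For $mx^2\le1$, independence gives
$$\mathbb E\tilde L^j=1+m\big(\mathbb E\tilde\ell^{\,j}-1\big)+O(m^2x^4).$$
Summing with the coefficients $(-1)^j\binom4j$, which add to zero, yields
$$\mathbb E(\tilde L-1)^4=m\,\mathbb E(\tilde\ell-1)^4+O(m^2x^4).$$
Therefore
$$P(x)-(1+\varepsilon)P(0)\le\mathbb E(L-1-\varepsilon)_+\le2md+\varepsilon^{-3}\,\mathbb E(\tilde L-1)^4=O_\varepsilon(mr+m^2x^4).$$
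Since $x^2\le mx^2\le\delta$, this is at most $\varepsilon mx^2$ for small $\delta$. ∎

**Lower bound.** Take implementing lotteries along a sequence $\rho\to\infty$. Passing to a subsequence, assume that $\mathbb E[M]\to\mu\in[1,\infty]$ and $\Pr[M\ge2]\to a$. Note that $\mu\ge1+a$. We claim that
$$\liminf\frac{R}{p(\theta)\sqrt{\rho/I}}\ge\frac{\kappa\mu}{\sqrt{\mu-1-a}},\tag{5}$$
where the right side is read as $\infty$ if $\mu=\infty$ or $\mu=1+a$.

If $\mu=\infty$, then (1) and Minkowski's inequality give
$$\sqrt{P(x)}\le\rho^{-1/2}+\tfrac12x\sqrt{I\,\mathbb E[M]}.$$
Hence $P(x)\le4/\rho$ for $0\le x\le2/\sqrt{\rho I\,\mathbb E[M]}$. It follows that $R=\Omega(\sqrt{\rho\,\mathbb E[M]})$, which proves (5) in this case.

Now let $\mu<\infty$. Fix $c>\mu-1-a$, $Y>0$, and $\varepsilon\in(0,1)$. Consider offsets $x=y/\sqrt{\rho I}$ with $y\in[0,Y]$. Let $\nu_m=\Pr[M=m]$, let $P_m$ be the acceptance probability given $M=m$, and put $\alpha_m=P_m(0)$. Then $\rho\sum_m\nu_m\alpha_m=1$, and
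$$\rho P(x)=1+\rho\sum_m\nu_m\big(P_m(x)-\alpha_m\big).\tag{6}$$
Take $\delta$ from Lemma 4, and set $\lambda=\min\{1,\delta I/Y^2\}$. We split the sum in (6) into three ranges.

- *Small panels, $m\le\lambda\rho$.* Here $mx^2\le\delta$. By Lemma 4, they contribute at most $\varepsilon+\varepsilon\,\mathbb E[M]Y^2/I$.
- *Large panels, $m>\rho/\varepsilon$.* By Markov's inequality, they contribute at most $\varepsilon\,\mathbb E[M]$.
- *Medium panels, $\lambda\rho<m\le\rho/\varepsilon$.* Their total weight $\rho\sum\nu_m$ is at most $\mathbb E[M]/\lambda$. Also, $x\sqrt{mI}=y\sqrt{m/\rho}\le Y/\sqrt\varepsilon$. By (4), they contribute at most $G_\rho(y)-1+o(1)$, uniformly in $y$. Here $G_\rho$ is the curve of the design with triples $(\rho\nu_m,m/\rho,\alpha_m)$ for medium $m$.

Since $G_\rho\ge1$, for large $\rho$ we obtain $\rho P(x)\le(1+C\varepsilon)G_\rho(y)$ on $[0,Y]$. The constant $C$ depends only on $\mu$, $Y$, and $I$. The cost of the design is
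$$\mathbb E[M;\,M\text{ medium}]\le\mathbb E[M]-\mathbb E[\min\{M,2\}]+2\Pr[M\text{ medium}].$$
The right side tends to $\mu-1-a$, so the cost is eventually at most $c$. By a change of variables,
$$S=\sqrt{\rho/I}\int_0^\infty\frac{\pi(y/\sqrt{\rho I})}{\rho P(y/\sqrt{\rho I})}\,dy.\tag{7}$$
Restricting the integral to $[0,Y]$ gives
$$\liminf\frac{S}{p(\theta)\sqrt{\rho/I}}\ge\frac{J_Y(c)}{1+C\varepsilon}.$$
Let $\varepsilon\to0$, then $Y\to\infty$ using Lemma 3, and then $c\downarrow\mu-1-a$. Since $R=\mathbb E[M]S$, this proves (5).

Finally, $\mu\ge2\sqrt{(1+a)(\mu-1-a)}$ by the inequality of arithmetic and geometric means. The right side of (5) is thus at least $2\kappa$, with equality only when $a=0$ and $\mu=2$. Together with the upper bound below, this also proves the last assertion of the theorem.

**Upper bound.** Fix $\varepsilon\in(0,1)$ and a design of cost at most 1 with $\int_0^\infty1/G\le\kappa+\varepsilon$. Fix $n$, and let $G_n$ be the curve of its first $n$ triples. Consider the following lottery.

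1. For each $i\le n$, with probability $(1-\varepsilon)w_i/\rho$, obtain $\lceil t_i\rho\rceil$ reviews and accept if $Z>\bar\Phi^{-1}(\alpha_i)$.
2. Use each rung with its weight from Lemma 2, with parameter $\varepsilon/2$.
3. Otherwise, obtain one review and accept if it exceeds a threshold $\tau$.

Branches with equal panel sizes are merged into one randomized test. By (F2) and Lemma 2, the first two branches contribute at most $(1-\varepsilon/2+o(1))/\rho$ to $P(0)$. The third branch has probability at least $1-\varepsilon/2-o(1)$. For large $\rho$, some finite $\tau$ therefore gives $P(0)=1/\rho$.

All tests are non-decreasing in every review, and the third makes $P$ strictly increasing. So the lottery implements $\theta$. Its mean panel size is at most $(1-\varepsilon)+\varepsilon+1+o(1)=2+o(1)$.

Every branch contributes non-negatively to $P(x)-P(0)$ for $x\ge0$. Keeping only the first branch, (F2) gives
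$$\liminf\rho P(y/\sqrt{\rho I})\ge1+(1-\varepsilon)(G_n(y)-1)\ge(1-\varepsilon)G_n(y).$$
In addition, $P(x)\ge1/\rho$ and Lemma 2 give
$$1/P(x)\le C_\varepsilon\,\rho\min\{1,v(x)^{-7/6}\}.\tag{8}$$
By (2) and (8), offsets $x>1$ contribute $O(\rho^{5/12})=o(\sqrt\rho)$ to $S$. For $x=y/\sqrt{\rho I}\le1$, they give
$$\frac1{\rho P(x)}\le H(y):=C'_\varepsilon\min\{1,y^{-7/6}\}.$$
The function $H$ is integrable and independent of $n$ and $\rho$. Applying the reverse Fatou lemma to (7),
$$\limsup\frac{R^*}{p(\theta)\sqrt{\rho/I}}\le2\int_0^\infty\min\Big\{\frac1{(1-\varepsilon)G_n(y)},\,H(y)\Big\}\,dy.$$
As $n\to\infty$, we have $G_n\uparrow G$. By dominated convergence, the limit of the right side is at most $2(\kappa+\varepsilon)/(1-\varepsilon)$. Letting $\varepsilon\to0$ completes the proof. ∎

### EC.1.3 Proof of Proposition 2

Use the weights of Lemma 2 with $\varepsilon=(V-1)/(2V)$. In round $t$, the conference obtains one review. Independently, it draws rung $k$ with probability $\omega_k$, and no rung with the remaining probability. It accepts in either of two cases:

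- The new review exceeds a threshold $\tau$.
- Rung $k$ is drawn, $t\ge m_k$, and the most recent $m_k$ reviews pass the rung's test.

Let $U(x)=V\,\mathbb E_x[\eta^{T-1}]$ be the utility of never quitting.

*Choosing $\tau$.* Lemma 2 gives $\Pr_0[T=t]\le\varepsilon/\rho+\bar F(\tau)$ for every $t$. Hence
$$\limsup_{\tau\to\infty}U(0)\le\frac{V\varepsilon}{V-\eta}\le\frac12.$$
As $\tau\to-\infty$, $U(0)\to V>1$. Reviews have no atoms, so $U(0)$ is continuous in $\tau$. We choose $\tau$ with $U(0)=1$.

*Two monotonicity properties.* Couple all offsets by using the same noise terms and rung draws. First, $T$ is non-increasing in $x$, so $U(x)\ge1$ for $x\ge0$.

Second, on $\{T>t\}$ we have $T-t\le T'$, where $T'$ is the acceptance time of a fresh paper that receives the reviews and draws after round $t$. This holds because every test applied to the fresh paper is also applied to the old one. The time $T'$ is independent of the first $t$ rounds and has the same distribution as $T$.

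*Incentives.* For $x\ge0$, the second property shows that continuing forever is worth at least $U(x)\ge1$ in current value after every history. Never quitting is therefore optimal. In particular, no strategy yields more than 1 at offset 0.

An author with $x<0$ knows her offset. Her strategy can thus be written as a stopping time $\sigma$ of the noise terms, the rung draws, and her own randomization. She obtains $V\eta^{T-1}$ if $T\le\sigma$, and $\eta^\sigma$ otherwise. For fixed $\sigma$, this payoff is non-increasing in $T$. Her utility is consequently at most that of the same stopping time at offset 0, which is at most 1. So not submitting is optimal.

*Burden.* The second property gives $\Pr_x[T>jn]\le\Pr_x[T>n]^j$, and hence
$$\mathbb E_x[T]\le n/\Pr_x[T\le n].$$
Choose $n=O(\rho)$ with $\eta^n\le1/(2V)$. For $x\ge0$,
$$\Pr_x[T\le n]\ge U(x)/V-\eta^n\ge1/(2V).$$
Thus $\mathbb E_x[T]=O(\rho)$, and acceptance is almost sure.

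If $v(x)\ge5/2$, take the rung $k$ from Lemma 2, and let $n=m_k+\lceil1/\omega_k\rceil=O(1/\omega_k)$. With probability at least $1-1/e$, this rung is drawn in one of the rounds $m_k+1,\dots,n$. The first such round is independent of the reviews, so the test then passes with probability at least $1/2$. Hence $\mathbb E_x[T]=O(1/\omega_k)$.

Combining the two bounds gives
$$\mathbb E_x[T]=O\big(\rho\min\{1,v(x)^{-7/6}\}\big)$$
uniformly in $x\ge0$. Since $N=T$, integrating against $\pi$ and using (2) yields $R=O(\sqrt\rho)+O(\rho^{5/12})=O(\sqrt\rho)$. ∎
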